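\documentclass[final,3p,times,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\no}[1]{\overline{#1}}
\DeclareMathOperator{\rs}{rs}
\DeclareMathOperator{\ors}{ors}
\journal{}

\begin{document}
\begin{frontmatter}

\title{The number of premises of stable probabilistic syllogisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
According to Aristotle, a deduction with $n$ terms has $n-1$ premises. We study what remains of this law when categorical sentences, including those with quantifiers like \emph{Most}, are bounds on conditional probabilities. We assume existential import of strength $t$: given the disjunction of all subject terms, each subject term has positive probability, at least $t$. We consider inferences that stay valid when the import is halved and thresholds are shifted by $\varepsilon$. If the thresholds of all sentences may be shifted, the largest number of premises needed is of order $\min\{n^2,n/(t\varepsilon^2)\}$, uniformly for small $\varepsilon$, $0\leq t\leq 1/7$, and large $n$. If only intermediate quantifiers may be shifted, while the sentence types A, E, I, O keep their exact meaning, the number is neither linear nor quadratic: for fixed small $\varepsilon,t>0$ it is at least $n^{1+c/\log\log n}$ and it is $o(n^2)$. The supremum over $\varepsilon,t>0$ of its growth exponent equals the density exponent of Ruzsa--Szemer\'edi graphs with induced matchings of linear size.
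\end{abstract}

\begin{highlights}
\item A probabilistic counterpart of Aristotle's law on the number of premises
\item Matching bounds in the number of terms, the import, and the (small) tolerance
\item Merely positive existential import does not prevent quadratically many premises
\item With exact Aristotelian sentences, the exponent is the Ruzsa--Szemer\'edi exponent
\end{highlights}
\end{frontmatter}

\section{Motivation and outline.}
Besides listing the valid moods, Aristotle stated general laws about deductions with any number of terms. One of them says that the terms exceed the premises by one (\emph{Analytica Priora} I.25). In its modern form, it rests on the fact that the premises which a categorical inference really needs form a chain (see, e.g., \cite{smiley}). Thus, although quadratically many sentences can be formed from $n$ terms, every single conclusion depends on only linearly many of them.

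Pfeifer and Sanfilippo (\cite{PS}; see also \cite{GPS}) interpret the sentence types A, E, I, O by coherent conditional probability assessments. They derive the propagation rules of the first three figures and recover the traditional moods. Their semantics has two further features which matter here. Firstly, validity depends on an \emph{existential import} assumption such as $p(S|(S\vee M))=t>0$, and the propagated bounds depend on $t$. Secondly, the semantics covers \emph{intermediate quantifiers}: \emph{Most $S$ are $P$} means $p(P|S)\geq x$, with a threshold $x$ that varies with the context.

Networks of such constraints on many terms have been studied with regard to algorithms, complexity, and the incompleteness of local rules (see, e.g., \cite{ADP,luk98,luk99}). The contribution of single premises to the uncertainty of a conclusion is analyzed in \cite{AL}. We ask Aristotle's question, which to our knowledge has not been treated in this setting: \emph{how many premises can a probabilistic syllogism with $n$ terms need?}

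Since thresholds are vague, we consider inferences which do not depend on their exact values. Roughly, an inference is \emph{$\varepsilon$-stable} if it survives a shift by $\varepsilon$ of the thresholds of its intermediate quantifiers, together with a halving of the import. It is \emph{fully $\varepsilon$-stable} if the thresholds $0$ and $1$ may be shifted as well, so that \emph{Every} admits exceptions. Differently from \cite{PS}, we impose the import on every subject term and keep track of its strength $t$.

For fully stable inferences we prove that the answer is of order
\[
\min\Big\{n^2,\ \frac{n}{t\,\varepsilon^2}\Big\},
\]
with absolute constants, for small $\varepsilon$, $t\leq 1/7$, and large $n$ (Theorem~\ref{THM:FULL}). Aristotle's linear law therefore holds for fixed $\varepsilon,t>0$. It fails as badly as possible if the import is merely positive.

For stable inferences, where A, E, I, O have exactly the meaning given in \cite{PS}, the answer is of a different kind. For fixed small $\varepsilon,t>0$ it grows faster than $n$ times any power of $\log n$, but more slowly than $n^2$. Moreover, the supremum over $\varepsilon$ and $t$ of its exponent equals the exponent in the problem of Ruzsa and Szemer\'edi \cite{RS} on graphs composed of large induced matchings (Theorem~\ref{THM:EXACT}). We prove that the two exponents are equal; we do not compute their common value. Table~\ref{TAB} gives an overview.

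\begin{table}[h]\centering
\begin{tabular}{lll}\hline
Existential import & Thresholds that may be shifted & Largest number of premises needed\\\hline
strength $t$ & all & $\Theta(n)$\\
strength $t$ & intermediate only & at least $n^{1+c/\log\log n}$, and $o(n^2)$\\
strength $t$ & none & $\Theta(n^2)$\\
merely positive & all & $\Theta(n^2)$\\\hline
\end{tabular}
\caption{Results for fixed $0<t\leq 1/7$ and a fixed, sufficiently small tolerance $\varepsilon>0$.}\label{TAB}
\end{table}

Several ideas used below come from other areas. Sparse Dutch books are obtained by the sampling argument for mixed strategies of \cite{althofer,LY}. A dependence on the parameters similar to $n/(t\varepsilon^2)$ is known for cut sparsifiers of balanced directed graphs (\cite{CCPS}). Matchings of violated implications, and their relation to Ruzsa--Szemer\'edi graphs, appear in property testing (\cite{FLNRRS}). These graphs also govern sparse subgraphs that preserve large matchings (\cite{GKK}), and their ordered version arises from greedy constructions of such subgraphs (\cite{BG}). Here we must count every premise along chains of implications. For the lower bounds, we must make one fixed conclusion depend on many categorical premises.

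Section~\ref{SEC:PRE} fixes the notation and states the published results that we use. Section~\ref{SEC:DEF} defines import, stability, and length. In Section~\ref{SEC:BOOK} we construct sparse Dutch books. Sections~\ref{SEC:FULL} and~\ref{SEC:EXACT} treat fully stable and stable inferences, respectively. Section~\ref{SEC:END} lists some remaining questions.

\section{Preliminary notions and results.}\label{SEC:PRE}
\paragraph{Terms and sentences}
The \emph{terms} $X_1,\ldots,X_n$ are logically independent events. Their constituents are the points $\omega\in\{0,1\}^n$. We identify events with their indicators and write $\mu(g)$ for the integral of $g$ under a measure $\mu$. A \emph{literal} is a term or a negated term. A \emph{sentence} is a constraint
\[
p(L|S)\geq x\quad(0<x\leq 1)\qquad\text{or}\qquad p(L|S)>x\quad(0\leq x<1),
\]
where the \emph{subject} $S$ is a term and $L$ is a literal of another term. It is \emph{universal} (type A or E) if $x=1$, \emph{particular} (type I or O) if $x=0$, and \emph{intermediate} otherwise. Upper bounds are expressed by negating $L$, and an equation abbreviates at most two sentences. The contradictory $\neg\sigma$ of a sentence $\sigma$ is again a sentence.

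\paragraph{Sparse graphs}
We use two standard existence results.
\begin{fact}[Expanders; see, e.g., \cite{HLW}]\label{F:EXP}
There is an integer $D$ such that, for every $m\geq 1$ and every multiple $k$ of $D$, there is a $k$-regular bipartite multigraph with $m$ vertices on each side in which sets $A,B$ on opposite sides are always joined by at most $k\big(|A||B|/m+2^{-11}\sqrt{|A||B|}\big)$ edges.
\end{fact}
The case $k>D$ follows from the case $k=D$ by repeating edges.

\begin{fact}[Erd\H{o}s \cite{erdos}; see also ``Local coloring'' in \cite{AS}]\label{F:ERD}
There is $\delta_1>0$ such that, for every large $q$, some graph with $q$ vertices and $O(q)$ edges has no independent set of more than $q/12$ vertices, although every set of at most $\delta_1q$ vertices induces a $3$-colorable subgraph.
\end{fact}
A random graph of sufficiently large constant average degree has these properties. Splitting the vertices into sets of size at most $\delta_1q$ shows that the chromatic number of such a graph is at most an absolute constant $\chi$.

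\paragraph{Ruzsa--Szemer\'edi graphs}
Let $0<c\leq 1$. Consider matchings $M_1,\ldots,M_T$, each with at least $c\nu$ edges, in the complete bipartite graph with $\nu$ vertices on each side. The sequence is \emph{induced} if, for $j\neq k$, no edge of $M_j$ has both ends covered by $M_k$. It is \emph{ordered} if this holds for $j<k$. Let $\rs(\nu,c)$ and $\ors(\nu,c)$ be the largest possible $T$ in the two cases. The matchings are edge-disjoint, so $\rs(\nu,c)\leq\ors(\nu,c)\leq\nu/c$. We set
\[
\rho=\sup_{c>0}\ \limsup_{\nu\to\infty}\frac{\log\rs(\nu,c)}{\log\nu}\in[0,1].
\]
Thus $1+\rho$ is the exponent of the largest number of edges of a graph composed of induced matchings of linear size.

\begin{fact}\label{F:RS}
$(i)$ There are $c_0,c_1>0$ with $\rs(\nu,c_0)\geq\nu^{c_1/\log\log\nu}$ for all large $\nu$ (\cite{FLNRRS}; see also \cite{GKK}). $(ii)$ For every fixed $c>0$ it holds that $\ors(\nu,c)=o(\nu)$ (\cite{BG}; for $\rs$ see \cite{RS}).
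\end{fact}

The product $M_{k_1}\otimes\cdots\otimes M_{k_d}$ joins two $d$-tuples of vertices when their $i$th coordinates are joined in $M_{k_i}$ for every $i$. It is a matching with at least $c^d\nu^d$ edges.

\begin{remark}\label{REM:PRATT}
The following argument is due to Pratt \cite{pratt}. Given an ordered sequence of length $T$, at least $T^{d-1}/d$ index tuples have the same sum. Of two distinct such tuples, each is smaller than the other in some coordinate. Hence the corresponding products form an induced sequence, and $\ors(\nu,c)^{d-1}\leq d\,\rs(\nu^d,c^d)$. As $d$ is arbitrary, $\ors(\nu,c)\leq\nu^{\rho+o(1)}$ for every fixed $c$.
\end{remark}

\paragraph{Assignment testers}
The next result is the quasilinear PCP of proximity, with its constraints rewritten as clauses.
\begin{fact}[Dinur \cite{dinur}, building on \cite{BS}]\label{F:PCP}
There is $\kappa>0$ with the following property. For every Boolean circuit of size $s$ with input $y$, there is a list $\Psi$ of at most $s(\log s)^{O(1)}$ clauses, each with three literals, in $y$ and auxiliary variables $z$, such that:
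\begin{enumerate}[$(i)$]
\item if $y$ is accepted, then $(y,z)$ satisfies $\Psi$ for some $z$;
\item if $y$ differs from every accepted input in at least a fraction $\delta$ of the coordinates, then, for every $z$, at least a fraction $\kappa\delta$ of the clauses is false at $(y,z)$.
\end{enumerate}
\end{fact}

\section{Existential import, stability, and length.}\label{SEC:DEF}
A \emph{polysyllogism} $(\Gamma,\sigma)$ consists of a finite set $\Gamma$ of sentences (the premises) and a sentence $\sigma$ (the conclusion). We write $\Delta=\Gamma\cup\{\neg\sigma\}$, and we let $U$ be the disjunction of all subjects in $\Delta$.

\begin{definition}
Let $t\in[0,1]$. A \emph{$t$-model} is a coherent conditional probability $p$ such that $p(S|U)>0$ and $p(S|U)\geq t$ for every subject $S$ in $\Delta$. The polysyllogism is \emph{valid with import $t$} if some $t$-model satisfies $\Gamma$ and every such $t$-model satisfies $\sigma$. Its \emph{length} is then the least size of a set $\Gamma'\subseteq\Gamma$ such that every $t$-model of $\Gamma'$ satisfies $\sigma$.
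\end{definition}

The import constraints, of which there are at most $n$, stay in force when premises are omitted, and we do not count them. The case $t=0$ is the conditional event existential import of \cite{PS}, required of each subject.

A coherent assessment extends to a full conditional probability (see, e.g., \cite{CS}). Hence a $t$-model yields a probability $\mu=p(\cdot|U)$ on the constituents in $U$, with $p(L|S)=\mu(LS)/\mu(S)$. Conversely, every probability $\mu$ on $U$ with $\mu(S)>0$ and $\mu(S)\geq t$ for all subjects yields a $t$-model. We therefore identify $t$-models with such probabilities.

\begin{definition}
Let $0<\varepsilon\leq 1$. To \emph{relax} a sentence with threshold $x$ is to replace it by the constraint $p(L|S)\geq x-\varepsilon$. A polysyllogism which is valid with import $t$ is
\begin{enumerate}[$(i)$]
\item \emph{$\varepsilon$-stable} if $\Delta$ has no $(t/2)$-model after its intermediate sentences are relaxed;
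\item \emph{fully $\varepsilon$-stable} if $\Delta$ has no $(t/2)$-model after all its sentences are relaxed.
\end{enumerate}
The largest length of such a polysyllogism with at most $n$ terms is denoted by $N^*(n,\varepsilon,t)$ in case $(i)$, and by $N(n,\varepsilon,t)$ in case $(ii)$.
\end{definition}

For small $t$, every traditionally valid mood is $\varepsilon$-stable, because it has no intermediate sentence. The inference from $p(P|M)=1$ and $p(M|S)\geq 0.7$ to $p(P|S)\geq 0.6$ is $\varepsilon$-stable for $\varepsilon<0.05$. By the propagation rule of Figure~I in \cite{PS}, it is fully $\varepsilon$-stable when $\varepsilon/t$ is small.

\begin{remark}\label{REM:TRIV}
Full stability implies stability. Moreover, for each conditional event $L|S$ only the strongest premise is needed. Therefore $N\leq N^*\leq 2n^2$, and the bound $2n^2$ holds for every valid polysyllogism.
\end{remark}

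\section{Sparse Dutch books.}\label{SEC:BOOK}
This section shows that few of the relaxed sentences are ever needed. We treat both notions of stability together. Let $\Lambda\subseteq\Delta$ be the set of sentences to be relaxed, and let $\Phi$ be the set of universal sentences in $\Delta\setminus\Lambda$. We read $p(L|S)=1$ also as the implication $S\to L$, and we write $\Omega_\Phi$ for the set of constituents satisfying all implications in $\Phi$. A $t$-model satisfies $\Phi$ if and only if it is concentrated on $\Omega_\Phi$.

\begin{proposition}\label{PROP:BOOK}
Let $(\Gamma,\sigma)$ be $\varepsilon$-stable, or fully $\varepsilon$-stable, with import $t>0$. Then at least one of the following holds.
\begin{enumerate}[$(a)$]
\item For some particular sentence $p(L|S)>0$ in $\Delta\setminus\Lambda$, the event $SL$ is false throughout $\Omega_\Phi$.
\item There are a set $\Lambda'\subseteq\Lambda$ with $|\Lambda'|\leq\lceil 32n/(t\varepsilon^2)\rceil$, a function $G$ on $\{0,1\}^n$, and weights $w_i\geq0$ with $\sum_iw_i\leq3$, such that $\mu(G)\geq0$ for every $t$-model $\mu$ of $\Lambda'$, and
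\[
G\leq-\frac{\varepsilon t}{8}\ \text{ on }\Omega_\Phi,\qquad |G(\omega)-G(\omega')|\leq\sum_iw_i|\omega_i-\omega_i'|\ \text{ for all }\omega,\omega'.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Assume that $(a)$ fails. For $\alpha\in\Lambda$, with subject $S_\alpha$, literal $L_\alpha$, and threshold $x_\alpha$, let $g_\alpha=S_\alpha(L_\alpha-x_\alpha)$ be the gain of the corresponding bet. Consider the functions $g_\alpha+\frac\varepsilon2S_\alpha$ for $\alpha\in\Lambda$, and $S-\frac{3t}4$ for the subjects $S$.

Suppose that some probability on $\Omega_\Phi$ gives all of them nonnegative expectation. Conditioning on $U$ preserves this property. Now mix in a sufficiently small multiple of the uniform distribution on $\Omega_\Phi\cap U$. We obtain a $(t/2)$-model of $\Phi$ and of the relaxed sentences. As $(a)$ fails, it also satisfies the particular sentences in $\Delta\setminus\Lambda$. This contradicts stability.

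By the minimax theorem, there are therefore stakes $s_\alpha,r_S\geq0$ with total sum $1$ such that
\begin{equation}\label{EQ:BOOK}
\sum_\alpha s_\alpha g_\alpha+\frac\varepsilon2V+\sum_Sr_S\Big(S-\frac{3t}4\Big)\leq0\quad\text{on }\Omega_\Phi,\qquad\text{where }V=\sum_\alpha s_\alpha S_\alpha .
\end{equation}
Let $Y$ be the random function which equals $g_\alpha$ with probability $s_\alpha$ and is $0$ otherwise. At each $\omega$ we have $|Y|\leq1$ and $\mathbb EY^2\leq V$. Hence $\mathbb Ee^{\theta Y}\leq\exp(\theta\,\mathbb EY+\theta^2V)$ for $\theta=\varepsilon/4$. Let $\widehat Y$ be the mean of $\ell=\lceil32n/(t\varepsilon^2)\rceil$ independent copies of $Y$. By Markov's inequality, the bound
\begin{equation}\label{EQ:SAMPLE}
\widehat Y\leq\sum_\alpha s_\alpha g_\alpha+\frac\varepsilon4V+\frac{\varepsilon t}8
\end{equation}
fails at a given $\omega$ with probability at most $\exp(-\ell\theta\varepsilon t/8)\leq e^{-n}$. Since $2^ne^{-n}<1$, some sample satisfies (\ref{EQ:SAMPLE}) everywhere. Let $\Lambda'$ consist of its sentences, and put
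\[
G=\widehat Y+\frac\varepsilon4\sum_\alpha s_\alpha(S_\alpha-t)+\sum_Sr_S(S-t).
\]
Each summand has nonnegative expectation in a $t$-model of $\Lambda'$. By (\ref{EQ:BOOK}) and (\ref{EQ:SAMPLE}), on $\Omega_\Phi$ we have
\[
G\leq\frac{\varepsilon t}8-\frac{\varepsilon t}4\sum_\alpha s_\alpha-\frac t4\sum_Sr_S\leq-\frac{\varepsilon t}8.
\]
Finally, each $g_\alpha$ depends on two coordinates and changes by at most $1$ when one of them changes. The coefficients of the linear function $G-\widehat Y$ are nonnegative and sum to at most $1$. This gives the weights $w_i$.
\end{proof}

\section{Fully stable polysyllogisms.}\label{SEC:FULL}
We now show that the number of sentences in Proposition~\ref{PROP:BOOK} has the right order in all three parameters. The construction has many predicates, each constrained by many premises. A predicate with few of its premises left is easy to realize. A predicate with many premises left can be realized by using part of a small common reserve, but the reserve cannot serve all predicates.

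\subsection{The construction.}
Let $q$ be a large power of $2$, let $k$ be a large multiple of $D$, and let $m\geq1$ satisfy $mk\leq q$. Put $b=4/\sqrt k$. Let $K$ be the multigraph of Fact~\ref{F:EXP}, which has $2m$ vertices and $mk$ edges. Let $J$ be the graph of Fact~\ref{F:ERD} on $\{1,\ldots,q\}$. From a Hadamard matrix of order $q$, take pairwise orthogonal rows $(a_{e1},\ldots,a_{eq})\in\{-1,1\}^q$, one for each edge $e$ of $K$.

The terms are $Q$ and $R$; a term $P_u$ for each vertex $u$ of $K$; terms $X_e,Z_e$ for each edge $e$ of $K$; a term $Y_j$ for each vertex $j$ of $J$; and terms $H_{jj'},H_{j'j}$ for each edge $jj'$ of $J$. These are $O(q)$ terms. The premises form three groups.

\paragraph{Frame} For each edge $e$ of $K$, and for both orderings $u,v$ of its ends:
\begin{gather*}
p(P_u|X_e)=p(X_e|P_u)=\tfrac12,\qquad p(P_v|P_u)=0,\\
p(X_e|Z_e)=p(Q|Z_e)=\tfrac12,\qquad p(Z_e|X_e)=p(Z_e|Q)=1,\qquad p(X_e|Q)=0.
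\end{gather*}

\paragraph{Reserve} We require $p(Q|R)=1$ and $p(Y_j|R)=0$ for all $j$. For each ordered pair $j,j'$ of adjacent vertices of $J$:
\[
p(H_{jj'}|Q)=\tfrac12,\qquad p(Q|H_{jj'})=1,\qquad p(H_{j'j}|H_{jj'})=p(Y_j|H_{jj'})=0.
\]

\paragraph{Columns} Column $j$ has one premise for each edge $e$ of $K$:
\[
p(Y_j|Z_e)\geq\tfrac14+\tfrac b2\ \text{ if }a_{ej}=1,\qquad p(Y_j|X_e)\leq\tfrac12-b\ \text{ if }a_{ej}=-1.
\]

The conclusion $\sigma$ is $p(\no R|Q)>6b$. All constants below are absolute.

\begin{proposition}\label{PROP:STABLE}
There is $c_2>0$ such that, for $\varepsilon\leq c_2/\sqrt k$, the set $\Delta$ has no $0$-model after all its sentences are relaxed.
\end{proposition}
\begin{proof}
Suppose that $\mu$ is such a model, and rescale it so that $\mu(Q)=1$. The frame gives, in this order, $\mu(Z_e)=2+O(\varepsilon)$, $\mu(X_e)=1+O(\varepsilon)$, and $\mu(P_u)=1+O(\varepsilon)$. Two almost disjoint halves almost cover an event. Hence, for $e=uv$,
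\begin{equation}\label{EQ:FRAME}
\mu(|Z_e-X_e-Q|)=O(\varepsilon),\qquad\mu(X_e\no P_u\no P_v)=O(\varepsilon).
\end{equation}
Likewise, $H_{jj'}$ and $H_{j'j}$ cover $Q$ up to mass $O(\varepsilon)$, so that $\mu(Y_jY_{j'}Q)=O(\varepsilon)$ for each edge of $J$. We also have $\mu(Y_jR)=O(\varepsilon)$, and the relaxation of $\neg\sigma$ gives $\mu(Q\no R)\leq6b+\varepsilon$.

A set of vertices of $J$ becomes independent when one end of each of its edges is deleted. Thus, at every constituent,
\[
\sum_jY_j\leq\frac q{12}+\sum_{jj'\in E(J)}Y_jY_{j'}.
\]
Integrating over $Q\no R$, and recalling that $J$ has $O(q)$ edges, we get $\frac1q\sum_j\mu(Y_jQ)\leq\frac b2+O(\varepsilon)$. By (\ref{EQ:FRAME}), the relaxed column premises imply
\[
a_{ej}\,\mu\big(X_e(Y_j-\tfrac12)\big)\geq b-\mu(Y_jQ)-O(\varepsilon).
\]
Let $B$ be the average of the left-hand side over all $e$ and $j$. Then $B\geq\frac b2-O(\varepsilon)$.

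On the other hand, by the Cauchy--Schwarz inequality and the orthogonality of the rows, at every constituent
\[
\frac1q\sum_j\Big|\sum_ea_{ej}X_e\Big|\leq\Big(\sum_eX_e\Big)^{1/2}\leq\sqrt k\sum_uP_u+\sum_{e=uv}X_e\no P_u\no P_v .
\]
For the last step, use $\sum_eX_e\leq k\sum_uP_u+\sum_{e=uv}X_e\no P_u\no P_v$ and the bound $\sqrt i\leq i$ for integers $i\geq0$. As $|Y_j-\frac12|=\frac12$, integration gives
\[
B\leq\frac1{2mk}\Big(2m\sqrt k\,(1+O(\varepsilon))+mk\,O(\varepsilon)\Big)=\frac b4+O(\varepsilon).
\]
Hence $b=O(\varepsilon)$, which is false when $c_2$ is small.
\end{proof}

\begin{proposition}\label{PROP:LONG}
Let $t\leq1/(6m)$ and $\delta_2=2^{-21}$. Then $\Gamma$ has a $t$-model. Moreover, $\Gamma'\cup\{\neg\sigma\}$ has a $t$-model for every $\Gamma'\subseteq\Gamma$ with $|\Gamma'|\leq\delta_1\delta_2\,mkq$.
\end{proposition}
\begin{proof}
We realize the terms as sets in an atomless measure space, which is normalized at the end. Let $Q$ and the $P_u$ be disjoint sets of mass $1$. On each $P_u$, take independent uniform signs $\xi_e$, one for each edge $e$ at $u$. For $e=uv$, let $X_e$ be the part of $P_u\vee P_v$ where $\xi_e=1$, and let $Z_e=X_e\vee Q$. The frame premises hold.

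Call column $j$ \emph{heavy} if $\Gamma'$ contains more than $\delta_2mk$ of its premises, and \emph{light} otherwise.

\emph{Heavy columns.} There are at most $\delta_1q$ of them, so they can be properly colored in $J$ with three colors. Choose three disjoint parts of $Q$, each of mass $2b$, and let $R$ be the rest of $Q$. Then $\neg\sigma$ holds. For heavy $j$, let $Y_j$ consist of the part of $Q$ given by its color and of a fraction $\frac12-b$ of each $P_u$, independent of the signs. Then $p(Y_j|X_e)=\frac12-b$ and $p(Y_j|Z_e)=\frac14+\frac b2$ for all $e$. So the whole column holds.

\emph{Light columns.} The premises of column $j$ in $\Gamma'$ form a subgraph $K_j$ of $K$ with at most $\delta_2mk$ edges. Suppose that $K_j$ had a subgraph with a nonempty vertex set $W$ and minimum degree greater than $2^{-10}k$. This subgraph would have more than $2^{-11}k|W|$ edges, whence $|W|\leq2^{-10}m$. By Fact~\ref{F:EXP}, however, it has at most
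\[
k|W|\Big(\frac{|W|}{4m}+2^{-12}\Big)\leq2^{-11}k|W|
\]
edges. So no such subgraph exists. By repeatedly removing a vertex of least degree, we can assign each edge of $K_j$ to one of its ends so that every vertex receives at most $2^{-10}k=1/(64b^2)$ edges.

Let $Y_j$ be disjoint from $Q$. On $P_u$, let $\Sigma$ be the sum of $a_{ej}\xi_e$ over the $d$ edges assigned to $u$. Let $Y_j$ be true where $\Sigma>0$ and false where $\Sigma<0$, with ties decided by an independent fair coin. H\"older's inequality, with $\mathbb E\Sigma^2=d$ and $\mathbb E\Sigma^4\leq3d^2$, gives $\mathbb E|\Sigma|\geq\sqrt{d/3}$. By symmetry, for an edge $e$ assigned to $u$,
\[
a_{ej}\big(p(Y_j|X_eP_u)-\tfrac12\big)=\frac{\mathbb E|\Sigma|}{2d}\geq\frac1{2\sqrt{3d}}\geq2b.
\]
At the other end $v$ of $e$ we have $p(Y_j|X_eP_v)=\frac12$. Hence $a_{ej}(p(Y_j|X_e)-\frac12)\geq b$. Since $p(Y_j|Z_e)=\frac12p(Y_j|X_e)$, all premises of column $j$ in $\Gamma'$ hold.

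\emph{Reserve and import.} For adjacent $j,j'$, the sets $Y_jQ$ and $Y_{j'}Q$ are disjoint and have mass at most $\frac12$. So $Q$ splits into halves $H_{jj'}$ and $H_{j'j}$ which avoid $Y_j$ and $Y_{j'}$, respectively. The reserve premises hold. Every subject has mass at least $\frac12$, and $U$ has mass $2m+1$. Thus the import is at least $1/(4m+2)\geq t$.

To obtain a $t$-model of $\Gamma$ itself, treat all columns as heavy and use $\chi$ parts of $Q$ instead of three. As $k$ is large, $2b\chi\leq\frac12$, so $R$ still has mass at least $\frac12$.
\end{proof}

\subsection{The number of premises.}
In the next statement $n/(t\varepsilon^2)$ is read as $\infty$ when $t=0$.

\begin{theorem}\label{THM:FULL}
There are absolute constants $c,\varepsilon_0,n_0>0$ such that, for $n\geq n_0$, $0<\varepsilon\leq\varepsilon_0$, and $0\leq t\leq1/7$,
\[
c\,\min\Big\{n^2,\frac n{t\varepsilon^2}\Big\}\ \leq\ N(n,\varepsilon,t)\ \leq\ 33\,\min\Big\{n^2,\frac n{t\varepsilon^2}\Big\}.
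\]
The upper bound holds for all $n$, $\varepsilon$, and $t$.
\end{theorem}
\begin{proof}
For the upper bound we may assume $t>0$, by Remark~\ref{REM:TRIV}. Under full stability $\Lambda=\Delta$ and $\Phi=\emptyset$. So case $(b)$ of Proposition~\ref{PROP:BOOK} holds with $G<0$ everywhere, and $\Lambda'$ has no $t$-model. Hence every $t$-model of $\Lambda'\cap\Gamma$ satisfies $\sigma$. Together with Remark~\ref{REM:TRIV}, this gives the upper bound.

For the lower bound, take the largest power of two $q$ for which the construction always has at most $n$ terms; then $q=\Theta(n)$. Let $k$ be the largest multiple of $D$ not exceeding $\min\{q,c_2^2/\varepsilon^2\}$. It is as large as required if $n_0$ is large and $\varepsilon_0$ is small. Let $m=\lfloor\min\{1/(6t),q/k\}\rfloor\geq1$. By Propositions~\ref{PROP:STABLE} and~\ref{PROP:LONG}, the polysyllogism is valid with import $t$, is fully $\varepsilon$-stable, and has length greater than $\delta_1\delta_2mkq$. Finally, $mk=\Theta(\min\{n,1/(t\varepsilon^2)\})$.
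\end{proof}

\begin{remark}
The choices $\varepsilon=n^{-1/2}$ and $t=0$ give the last two rows of Table~\ref{TAB}. In the models of Proposition~\ref{PROP:LONG} every subject has positive unconditional probability. So the quadratic bound for $t=0$ also holds under the stronger unconditional import of \cite{PS}.
\end{remark}

\section{Polysyllogisms with exact Aristotelian sentences.}\label{SEC:EXACT}
We turn to $N^*$. Proposition~\ref{PROP:BOOK} still bounds the number of intermediate premises. An exact universal premise, however, excludes constituents outright and cannot be sampled like a bet with a bounded stake. We have to find out how many such premises are needed.

\subsection{Selecting universal premises.}
The \emph{implication graph} of $\Phi$ has the $2n$ literals as vertices, and arcs $S\to L$ and $\no L\to\no S$ for each implication $S\to L$ in $\Phi$. We use the following familiar observation.
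\begin{itemize}
\item[$(*)$] If no directed path (possibly of length zero) leads from a member of a set $A$ of literals to the negation of a member of $A$, then some constituent in $\Omega_\Phi$ makes all of $A$ true.
\end{itemize}
Indeed, by contraposition of paths, the literals reachable from $A$ include no complementary pair. Make the reachable terms true and all other terms false. Then all reachable literals are true, and every implication $S\to L$ holds.

\begin{proposition}\label{PROP:BASIS}
Let $\Phi$ be a set of universal sentences on $n$ terms. Let $w_i\geq0$ with $\sum_iw_i\leq3$, and let $0<\eta\leq1$. There is $\Phi'\subseteq\Phi$ with $|\Phi'|\leq2n\ors(8n,\eta/8)$ such that, for every $\omega\in\Omega_{\Phi'}$, some $\omega'\in\Omega_\Phi$ satisfies $\sum_iw_i|\omega_i-\omega_i'|<\eta$.
\end{proposition}
\begin{proof}
Take $\lfloor nw_i\rfloor+1$ left copies, and as many right copies, of each of the literals $X_i$ and $\no X_i$. There are at most $8n$ copies on each side. For a constituent $\omega$, define a bipartite graph $B_\omega$ as follows. A left copy of $L$ is joined to a right copy of $L'$ if $L$ is true at $\omega$, $L'$ is false at $\omega$, and the implication graph of $\Phi$ has a path from $L$ to $L'$. Put $h=\lceil\eta n\rceil$.

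Suppose first that $B_\omega$ has no matching of size $h$. By K\"onig's theorem it has a vertex cover of size less than $\eta n$. Let $I$ be the set of indices $i$ such that the cover contains all left copies, or all right copies, of a literal of $X_i$. Then $\sum_{i\in I}w_i<\eta$. If two literals are joined, all their copies are joined, so one of their indices is in $I$. Hence the literals which are true at $\omega$ and have their index outside $I$ satisfy the hypothesis of $(*)$. We obtain $\omega'\in\Omega_\Phi$ which agrees with $\omega$ outside $I$, as required.

It remains to choose $\Phi'$ so that every $\omega\in\Omega_{\Phi'}$ falls under this case. Start with $\Phi'=\emptyset$. As long as there is $\omega\in\Omega_{\Phi'}$ for which $B_\omega$ has a matching of size $h$, perform the following step.

The $h$ paths that witness the matching add up to a nonnegative flow in the implication graph. It has integral supplies at true literals and integral demands at false literals, given by the numbers of matched copies. Choose an extreme point of the polyhedron of all nonnegative flows with these supplies and demands. It is integral and its support is a forest (see, e.g., \cite{schrijver}), so it uses fewer than $2n$ arcs. Add the corresponding sentences to $\Phi'$. Decompose the new flow into $h$ unit paths, and give their ends distinct copies. This yields a matching $M\subseteq B_\omega$ of size $h$, each of whose edges is witnessed by a path in the implication graph of the enlarged $\Phi'$. Record $M$.

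The constituent chosen at any later step satisfies these implications. So no edge of $M$ has a true left end and a false right end at that constituent. The matching recorded at the later step covers only true left copies and false right copies. Therefore the recorded matchings form an ordered sequence, and there are at most $\ors(8n,\eta/8)$ steps.
\end{proof}

\subsection{From induced matchings to polysyllogisms.}
For the converse, we arrange that the contradictory of the conclusion forces a violated implication in one of many induced matchings, but leaves free which matching this is. Clauses are expressed by disjoint terms of prescribed probability, a device familiar from hardness proofs such as that of \cite{luk99}.

\begin{proposition}\label{PROP:RS}
For every $c\in(0,1]$ there is $\varepsilon_c>0$ with the following property. For all large $\nu$ there is a polysyllogism with at most $\nu^2(\log\nu)^{O(1)}$ terms which, for all $\varepsilon\leq\varepsilon_c$ and $t\leq1/7$, is valid with import $t$, is $\varepsilon$-stable, and has length at least $\frac12c^2\nu^2\rs(\nu,c)^2$.
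\end{proposition}
\begin{proof}
Take an induced sequence $M_1,\ldots,M_T$ with $T=\rs(\nu,c)$, in which each matching has exactly $h=\lceil c\nu\rceil$ edges. The $T^2$ products $M_k\otimes M_l$ form an induced sequence with $\nu^2$ vertices on each side, and each has $h^2$ edges. Passing to products keeps the description of the matchings small compared with the number of vertices.

\emph{Implications and clauses.} Introduce a term $X_u$ for each of the $2\nu^2$ vertices. Let $\Phi_0$ consist of the sentences \emph{Every $X_u$ is $X_v$}, for all edges of the products, with $u$ on the left and $v$ on the right. Call a left vertex \emph{active} if its term is true, and a right vertex \emph{active} if its term is false. An implication fails exactly when both its ends are active.

Consider a circuit whose input consists of the truth values of these terms and of two indices $k,l$ in binary. It accepts if $1\leq k,l\leq T$ and at least $\frac32h^2$ of the $2h^2$ vertices covered by $M_k\otimes M_l$ are active. The circuit looks up the vertex sets of $M_k$ and $M_l$ in a table with $2T\nu\leq2\nu^2/c$ entries, and then counts. For fixed $c$ it has size $O(\nu^2\log\nu)$. Let $\Psi$ be the list of clauses given by Fact~\ref{F:PCP}, and regard all its variables as terms. We claim the following.
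\begin{enumerate}[$(a)$]
\item A truth assignment satisfying $\Phi_0$ falsifies at least a fraction $\kappa c^2/6$ of $\Psi$.
\item If $\Phi'\subseteq\Phi_0$ and $|\Phi'|\leq\frac12h^2T^2$, then some truth assignment satisfies both $\Phi'$ and $\Psi$.
\end{enumerate}
In case $(a)$, each product covers at most $h^2$ active vertices. So the input differs from every accepted input in at least $h^2/2$ of its at most $3\nu^2$ coordinates, and Fact~\ref{F:PCP}$(ii)$ applies.

In case $(b)$, some product has at most $h^2/2$ edges in $\Phi'$. Make all its vertices active, except one end of each of these edges, and make all other vertices inactive. Since the sequence is induced, $\Phi'$ holds. With the indices of this product the circuit accepts, and Fact~\ref{F:PCP}$(i)$ applies.

\emph{The polysyllogism.} Add terms $S$ and $Q$. For each clause $C=L_1\vee L_2\vee L_3$ of $\Psi$, add terms $W^C_0,\ldots,W^C_3$. The premises are $\Phi_0$ and, for each clause $C$,
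\begin{gather*}
p(W^C_0|S)\geq\tfrac47,\qquad p(Q|W^C_0)=0,\qquad p(W^C_j|W^C_i)=0\quad(i\neq j),\\
p(W^C_i|S)\geq\tfrac17,\qquad p(L_i|W^C_i)=1\quad(i=1,2,3).
\end{gather*}
The conclusion is $p(Q|S)<\frac17$. The number of terms is as stated.

\emph{Stability.} Suppose that $\Delta$ has a $0$-model after its intermediate sentences are relaxed. All universal premises hold almost surely. So the four events $W^C_i$ are almost surely disjoint from each other and from $Q\no C$, and $p(Q\no C|S)\leq4\varepsilon$. Averaging over $C$ and using $(a)$, we get
\[
4\varepsilon\geq\frac{\kappa c^2}6\,p(Q|S)\geq\frac{\kappa c^2}6\Big(\frac17-\varepsilon\Big).
\]
This is false for all $\varepsilon\leq\varepsilon_c$, if $\varepsilon_c$ is small.

\emph{Length.} Let $\Phi'$ be as in $(b)$. Take seven equally probable individuals, all of them $S$. The first is the only $Q$, and it carries the assignment given by $(b)$. For three of the others, all the terms $X_u$ and all variables of $\Psi$ are true. For the remaining three they are all false. Each individual satisfies $\Phi'$.

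For a clause $C$, choose a literal $L_i$ true of the first individual, and let $W^C_i$ consist of that individual. Give each of the other two literals a different individual among the remaining six of which it is true. Let $W^C_0$ consist of the four individuals left. This is a $(1/7)$-model of the contradictory of the conclusion and of all premises outside $\Phi_0\setminus\Phi'$. Hence the length exceeds $\frac12h^2T^2$.

\emph{Coherence of the premises.} In the same model, let $Q$ be empty and give the first individual the assignment in which everything is false. Serve all three literals of each clause from the other six individuals. This is a $(1/7)$-model of all the premises.
\end{proof}

\subsection{The number of premises.}
\begin{theorem}\label{THM:EXACT}
The largest length of an $\varepsilon$-stable polysyllogism has the following properties.
\begin{enumerate}[$(i)$]
\item For all $\varepsilon,t\in(0,1]$,
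\[
N^*(n,\varepsilon,t)\leq\Big\lceil\frac{32n}{t\varepsilon^2}\Big\rceil+2n\,\ors\Big(8n,\frac{\varepsilon t}{64}\Big).
\]
In particular, $N^*(n,\varepsilon,t)=o(n^2)$ for fixed $\varepsilon,t>0$.
\item There are absolute constants $c,\varepsilon_0>0$ such that $N^*(n,\varepsilon,t)\geq n^{1+c/\log\log n}$ for $\varepsilon\leq\varepsilon_0$, $t\leq1/7$, and all large $n$.
\item It holds that
\[
\sup_{\varepsilon,t>0}\ \limsup_{n\to\infty}\frac{\log N^*(n,\varepsilon,t)}{\log n}=1+\rho .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
$(i)$ It suffices to find a subset of $\Delta$, of at most the stated size, which has no $t$-model. We apply Proposition~\ref{PROP:BOOK}.

In case $(a)$, by $(*)$, a path in the implication graph leads from $S$ or $L$ to the negation of $S$ or $L$. A shortest such path uses fewer than $2n$ universal sentences. Together with $p(L|S)>0$, they have no $t$-model.

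In case $(b)$, apply Proposition~\ref{PROP:BASIS} with the weights $w_i$ and $\eta=\varepsilon t/8$. For each $\omega\in\Omega_{\Phi'}$ there is $\omega'\in\Omega_\Phi$ with $G(\omega)<G(\omega')+\eta\leq0$. A $t$-model $\mu$ of $\Lambda'\cup\Phi'$ would be concentrated on $\Omega_{\Phi'}$ and would satisfy $\mu(G)\geq0$, which is impossible. The bound $o(n^2)$ follows from Fact~\ref{F:RS}$(ii)$.

$(ii)$ Apply Proposition~\ref{PROP:RS} with the constant $c_0$ of Fact~\ref{F:RS}$(i)$ and $\nu=\lfloor\sqrt n/(\log n)^C\rfloor$, where $C$ is a large constant. The polysyllogism has at most $n$ terms, and its length is at least $\frac12c_0^2\,\nu^{2+2c_1/\log\log\nu}$. Powers of $\log n$ are negligible compared with $n^{c/\log\log n}$ for any fixed $c>0$, so the claim follows.

$(iii)$ By $(i)$ and Remark~\ref{REM:PRATT}, the left-hand side is at most $1+\rho$. Conversely, let $\gamma<\rho$. There is $c>0$ with $\rs(\nu,c)\geq\nu^\gamma$ for infinitely many $\nu$. For these $\nu$, Proposition~\ref{PROP:RS} gives $n=\nu^{2+o(1)}$ with $N^*(n,\varepsilon_c,1/7)\geq\frac12c^2\nu^{2+2\gamma}=n^{1+\gamma-o(1)}$.
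\end{proof}

\begin{remark}
By $(iii)$, the weakened Aristotelian law ``$n^{1+o(1)}$ premises suffice'' holds for stable polysyllogisms, for all fixed $\varepsilon,t>0$, if and only if $\rho=0$. The proof of $(i)$ shows that any excess over linear growth consists of universal premises. Without intermediate sentences only linearly many universal premises are needed, provided that the inference is valid under merely positive import. Indeed, in that case $\Omega_\Phi$ must exclude a subject or contradict a particular sentence, and $(*)$ provides a path which does so.
\end{remark}

\section{Concluding remarks.}\label{SEC:END}
For small tolerance and import $t\leq1/7$, we determined when Aristotle's linear bound on the number of premises survives in the probability semantics of categorical sentences. It holds if the import has a fixed positive strength and every threshold has a fixed tolerance. None of these conditions can be dropped. With merely positive import, or without tolerance, quadratically many premises may be needed. If the traditional quantifiers are exact and only the intermediate ones are vague, the number lies strictly between linear and quadratic, and its exponent, maximized over tolerance and import, is the Ruzsa--Szemer\'edi exponent.

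Existential import thus has a second role besides securing validity: its strength controls how many premises an argument can require. Proposition~\ref{PROP:BOOK} also bears on the use of this semantics as a standard of rationality. A violation of a fully stable inference can always be exhibited on $O(n/(t\varepsilon^2))$ of a reasoner's judgments, and by Theorem~\ref{THM:FULL} this cannot be improved in general below $n^2$.

Several questions remain. Our lower bounds require a small tolerance, and we do not know the order of $N(n,\varepsilon,0)$ when $\varepsilon$ approaches $1/2$. Theorem~\ref{THM:EXACT}$(iii)$ concerns the supremum over $\varepsilon$ and $t$, and leaves open the exponent for given values of these parameters. Finally, one may ask for the corresponding laws when subjects and predicates are compound events.

\end{document}
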